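# Near-Optimal Dynamic Regret from a Fading Easy Start in Stochastic Online Nonconvex Optimization on Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—One easy problem is known to make the later problems of an online nonconvex sequence tractable, provided that the global solution keeps a basin of attraction wider than its motion. We prove a stochastic version of this principle that needs no basin. The n coordinates of the solution are independent stationary Markov processes with regular transition densities, and the terms of the objective arrive at independent uniform times over a fixed horizon. The model is known, but its bounded-degree network, measurement functions and noise are arbitrary. The easy problem is a start at which each coordinate is observed exactly until an independent exponential time of arbitrarily small mean. We show that a local algorithm, whose radius does not depend on n, comes within δ per round of the smallest expected dynamic regret attainable with unlimited computation. For finite state spaces, the radius is O(log²(1/δ)) and the running time is linear in n, with a constant that grows rapidly with the horizon and the accuracy. The proof shifts the clock of each coordinate by an amount that increases with its distance from the decision. The easy start is essential: without it, there are examples in which the optimal regret per round is near zero while every local algorithm does little better than guessing.**

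## I. Introduction

State estimation in power networks, streaming tensor completion and community tracking all fit a drifting state to nonlinear measurements. Each snapshot is a nonconvex problem, and the data may determine a good solution that no known efficient method can find. An operator who has followed the state since a moment when it was known has an advantage over one who starts from scratch. This paper determines that advantage in a broad stochastic model.

We consider the online nonconvex optimization problem

$$\underset{\mathbf x\in\mathbb S_1\times\cdots\times\mathbb S_n}{\text{minimize}}\quad \sum_{j=1}^m L_j\big(\mathbf x_{e_j},X_{e_j}(t)\big),\qquad t\in[0,T], \tag{1}$$

where $X(t)$ is a hidden state and the *scope* $e_j$ is a small set of coordinates. A typical term is a squared residual $(g_j(\mathbf x_{e_j})-g_j(X_{e_j}(t)))^2$. In that case $X(t)$ is a global solution, and there may be many spurious local solutions.

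The terms are encountered one at a time. At a time $\theta_j$, the decision maker is told $j$, plays an action $a_j$ (for instance, a value of $\mathbf x_{e_j}$), and is charged according to $f_j:=L_j(\cdot,X_{e_j}(\theta_j))$. It then receives a reading $y_j$, such as a noisy value of $g_j$. Performance is measured by the *dynamic regret*

$$\mathbf{Reg}:=\sum_{j=1}^m f_j(a_j)-\sum_{j=1}^m\min_a f_j(a). \tag{2}$$

Since the solution keeps moving, even the best algorithm typically has regret proportional to $m$. The question is whether an efficient algorithm can attain the best coefficient.

Efficient dynamic regret bounds are available for convex losses [1], [2] and weakly pseudo-convex losses [3]. Regret bounds for general nonconvex losses can be obtained from an offline optimization oracle [4]. Mulvaney-Kemp, Park, Jin and Lavaei [5] allowed spurious local minima and showed that a single convex problem makes all later problems tractable. Their result applies to adversarial sequences, but each global solution must have a Polyak-Łojasiewicz basin wider than its displacement. It does not say whether tracking remains efficient whenever it is statistically possible.

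Three lines of work address related questions. First, local filters admit error bounds that are uniform in dimension and time under quantitative mixing or weak-interaction conditions [6], [7]. Second, El Alaoui and Montanari [8] proved that local algorithms are asymptotically optimal for static estimation on amenable graphs, such as grids, when a small fraction of the coordinates is revealed. They also proved that this fails on random regular graphs. Third, spatially coupled codes and sensing matrices use a known boundary to bring message passing up to an information-theoretic threshold [9]–[12]. These are designed random ensembles, analyzed through their limiting recursions. We know of no earlier optimality theorem that covers both arbitrary networks and arbitrary noise levels.

The first contribution of this paper is such a theorem, for bounded-degree networks over a fixed horizon. Suppose that the coordinates drift as independent stationary Markov processes with regular transition densities, and that arrival times are independent and uniform. Suppose also that each coordinate is observed exactly until an independent exponential time. Then the data within a bounded distance of a decision are almost as useful as all the data together with the true trajectories of all distant coordinates (Theorem 1). The bound holds at every location and time, including on expanders and on networks with many short cycles.

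The idea is to set back the clock of each coordinate by an amount that grows with its distance from the decision. By stationarity, this leaves the law of the state unchanged. Information about distant coordinates moves to negative times, where the easy start makes it redundant. The remaining defect is that each measurement reads its arguments at slightly different times. The same clock change shortens the exact observations, and restoring their length pays for the defect.

Comparing a system with its translate is the principle of the sliding method [13] and of the shift argument in [11]. Trading a local defect against another parameter is in the spirit of [14]. Here the shift varies across the network and acts on the data themselves, so no limiting recursion is needed.

The second contribution is the consequence for regret. Under the same assumptions, a local algorithm is optimal up to any prescribed error per round, and it runs in linear time for finite state spaces (Theorem 2). For finite-state prediction problems with many readings per coordinate, a brief easy start has little statistical value (Theorem 3). It is then worth about as much as unlimited computation, which can be the difference between nearly perfect tracking and guessing (Theorem 4). The constants in Theorems 1 and 2 are large and are not uniform in $T$.

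Section II proves locality for a single decision. Section III treats the online problem with and without the easy start, and Section IV concludes.

### A. Notations

For a set of coordinates $S$, we write $X_S=(X_u)_{u\in S}$. Two coordinates are adjacent if some scope contains both, and $B_R(S)$ is the set of coordinates at distance less than $R$ from $S$. Probability and expectation are denoted by $\mathbb P$ and $\mathbb E$. Logarithms are natural.

## II. Locality of the Optimal Decision at a Fixed Time

### A. Structure of the Problem

The following conditions are in force throughout, and the model they describe is known to the decision maker.

1) Each scope is nonempty and has at most $k$ elements. Each coordinate lies in at most $D$ scopes, counted with repetition.

2) The processes $(X_u(r))_{r\in\mathbb R}$ are independent, stationary and Markov, with right-continuous paths in compact metric spaces $\mathbb S_u$. With respect to its stationary law $\pi_u$, each has a positive transition density $p^u_r$, differentiable in $r>0$, such that
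$$|\log p^u_r(x,x')|+|\partial_r\log p^u_r(x,x')|\le H(r). \tag{3}$$
Here $H$ is finite and nonincreasing. By enlarging it, we take $H(r)\ge 1/r$.

3) The times $\theta_j$ are independent, uniform on $[0,T]$, and independent of $X$. Given $X$ and these times, the readings are independent, with $y_j\sim K_j(\cdot\mid X_{e_j}(\theta_j))$. The kernels $K_j$ are arbitrary and may be noiseless.

4) Each $L_j$ is measurable, takes values in $[0,1]$, and is continuous in the action, which ranges over a compact metric space. Moreover,
$$\mathbb E\sup_a\big|L_j(a,X_{e_j}(h))-L_j(a,X_{e_j}(0))\big|\le\omega(h), \tag{4}$$
where $\omega(0)=0$ and $\omega(h)\to0$ as $h\to0$.

In the *finite case*, the $X_u$ are copies of one irreducible continuous-time chain on $q$ states. Each $p_r(x,x')$ is then analytic in $r$, positive for $r>0$, and tends to one with vanishing derivative as $r\to\infty$. Hence (3) holds with $H(r)=C(1+1/r)$, and (4) holds for every loss with $\omega(h)=Ckh$. The conditions also cover Brownian motion on a circle, or reflected in an interval, with uniformly Lipschitz losses.

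To describe the easy problem, attach to each coordinate a *meter* that reports $X_u(r)$ exactly for $0\le r\le\tau_u$. The lifetimes $\tau_u\in[0,\infty]$ are independent, identically distributed, and independent of everything else. In particular, $X(0)$ is known.

**Assumption 1.** (Fading easy start) The lifetimes are exponential with some rate $\rho\in(0,\infty)$.

In terms of (1), a working meter supplies a convex term that pins its coordinate. All these terms are present at time zero, and they then disappear one by one. The rate $\rho$ may be arbitrarily large.

### B. Local and Boundary-Informed Risks

Fix a time $t\in[0,T]$, a set $S$ of at most $k$ coordinates, and a loss $L$ on $S$ that satisfies condition 4.

**Definition 1.** (Risk) The risk of a collection of data $\mathcal D$ is
$$\mathcal R(\mathcal D):=\inf_{a(\cdot)}\mathbb E\,L\big(a(\mathcal D),X_S(t)\big), \tag{5}$$
where the infimum is over measurable rules. We call $X_S(t)$ the *target*.

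Adding data never increases the risk. The risk is unchanged if the added data are conditionally independent of the target given the existing data.

We compare three collections of data:

- The *full data* $\mathcal F$ are all arrivals, readings and meter reports up to time $t$.
- The *local data* $\mathcal L_R$ are the part of $\mathcal F$ coming from meters in $B_R(S)$ and from scopes contained in $B_R(S)$.
- The *boundary-informed data* $\mathcal G_R$ are $\mathcal F$ together with the paths on $[0,t]$ of all coordinates outside $B_R(S)$.

Clearly,
$$\mathcal R(\mathcal G_R)\le\mathcal R(\mathcal F)\le\mathcal R(\mathcal L_R). \tag{6}$$
We will bound the last term by the first, up to a small error.

### C. Asynchronous Experiments

Changing the clocks leads to a slightly larger class of models.

**Definition 2.** (Experiment) An experiment has a target $X_S(t_0)$ with $t_0\le t$, and a random *cutoff* $c_u\le t$ for each coordinate. Each measurement $j$ has a *base time* $\varphi_j$, uniform on an interval of length $T$, a deterministic deadline $t_j$, and deterministic *offsets* $s_{j,u}\ge0$ with $t_j+s_{j,u}\le t$. The cutoffs and base times are mutually independent and independent of $X$. The data consist of:

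- all cutoffs and base times;
- the path of each $X_u$ on $(-\infty,c_u]$;
- for each $j$ with $\varphi_j\le t_j$, a reading drawn from $K_j\big(\cdot\mid(X_u(\varphi_j+s_{j,u}))_{u\in e_j}\big)$ with independent noise.

Define
$$N:=k(D+1),\qquad \gamma:=e^{-3kH(T/(4N))},\qquad \Gamma:=\frac{16k^2N}{\gamma T}, \tag{7}$$
$$\Omega(\eta):=\int_0^T\min\{1,\eta H(r)\}\,dr. \tag{8}$$
The function $\Omega$ is nondecreasing, and $\Omega(\eta)\to0$ as $\eta\to0$ by dominated convergence.

**Lemma 1.** (Synchronization) *Consider an experiment and a measurement $j$ such that $s_{j,u}\le\eta$ and $\mathbb P[c_u=t]\ge\alpha$ for all $u\in e_j$. Set the offsets of $j$ to zero and, independently for each $u\in e_j$, raise $c_u$ to $t$ with probability $\varepsilon$. If*
$$\Gamma\,\Omega(\eta)\le\alpha^{k-1}\varepsilon, \tag{9}$$
*then the risk does not increase.*

*Proof:* See Appendix A.

Lemma 1 has no additive error. It can therefore be applied to all the measurements in a ball, even when their number is exponential in the radius.

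### D. Properties of the Local Risk

We write $\mathcal R(\cdot\,;\tau)$ for a risk when the lifetimes are distributed as $\tau$.

**Lemma 2.** (Clock shift) *Let $\tau$ and $\tau'$ be lifetimes with $\alpha:=\mathbb P[\tau\ge2T]>0$, and let $R\ge1$. Suppose that $0\le b_0\le\dots\le b_R=T$ and $0\le\varepsilon_0\le\dots\le\varepsilon_{R-1}\le1$ satisfy, for every $d<R$,*
$$\Gamma\,\Omega(b_{d+1}-b_d)\le\alpha^{k-1}\varepsilon_d, \tag{10a}$$
$$\mathbb P[\tau\ge r+b_d]+D\varepsilon_d\le\mathbb P[\tau'\ge r]\qquad\forall r\in(0,T]. \tag{10b}$$
*Then $\mathcal R(\mathcal L_R;\tau')\le\mathcal R(\mathcal G_R;\tau)+\omega(b_0)$.*

*Proof:* Let $d(u):=\min\{\operatorname{dist}(u,S),R\}$ be the *level* of $u$, and call $u$ *far* if $d(u)=R$. Define
$$\tilde X_u(r):=X_u(r+b_{d(u)}),\qquad \beta_j:=\max_{u\in e_j}b_{d(u)}.$$
By independence and stationarity, $\tilde X$ has the same law as $X$.

*Step 1: Shifting the clocks.* Form an experiment for $\tilde X$ with
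$$t_0=t-b_0,\quad \varphi_j=\theta_j-\beta_j,\quad t_j=t-\beta_j,\quad s_{j,u}=\beta_j-b_{d(u)}.$$
Set $c_u=t$ if $u$ is far, and $c_u=\min\{\tau_u-b_{d(u)},t\}$ otherwise.

The target is $\tilde X_S(t_0)=X_S(t)$. Also, $\tilde X_u(\varphi_j+s_{j,u})=X_u(\theta_j)$, and $\varphi_j\le t_j$ exactly when $\theta_j\le t$. The data thus contain $\mathcal G_R$, except for the lifetimes of far coordinates, which are irrelevant. The risk of this experiment is at most $\mathcal R(\mathcal G_R;\tau)$. Since $t+b_{d(u)}\le2T$, every cutoff equals $t$ with probability at least $\alpha$.

*Step 2: Removing the offsets.* A scope whose lowest level is $d<R$ meets only levels $d$ and $d+1$, so its offsets are at most $b_{d+1}-b_d$. By (10a), Lemma 1 applies to it with $\varepsilon=\varepsilon_d$. Scopes consisting of far coordinates already have zero offsets.

Apply the lemma to the measurements in turn. The cutoffs remain independent and only increase, so its hypotheses persist. Afterwards, replace each cutoff by its maximum with zero, and call the result $c'_u$. All offsets now vanish, and the risk has not increased.

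A coordinate of level $d<R$ was affected by at most $D$ applications, each with probability at most $\varepsilon_d$. Hence (10b) gives
$$\mathbb P[c'_u\ge r]\le\mathbb P[\tau\ge r+b_d]+D\varepsilon_d\le\mathbb P[\tau'\ge r]\qquad\forall r\in(0,t]. \tag{11}$$

*Step 3: Discarding redundant data.* Replace the target by $\tilde X_S(t)$. By (4), this raises the risk by at most $\omega(b_0)$.

All paths are known on $(-\infty,0]$, so the readings with $\varphi_j\le0$ can be discarded without changing the risk. These include every reading whose scope contains a far coordinate, because its deadline is $t-T\le0$. The far paths are now independent of the target and the remaining data, and can be discarded as well. By the Markov property, so can the other paths on $(-\infty,0)$.

Apart from independent randomness, two kinds of data remain:

- the paths on $[0,c'_u]$ for $u\in B_R(S)$;
- the pairs $(\varphi_j,y_j)$ with $e_j\subseteq B_R(S)$ and $0<\varphi_j\le t-\beta_j$.

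On the latter interval, both $\varphi_j$ and an original arrival time have density $1/T$. By (11), we can couple the cutoffs with lifetimes $\tau'_u$, independently across coordinates, so that $c'_u\le\min\{\tau'_u,t\}$. The remaining data can therefore be generated from $\mathcal L_R$ under $\tau'$ by randomization and deletion. Their risk is at least $\mathcal R(\mathcal L_R;\tau')$, which proves the lemma. □

**Theorem 1.** (Locality) *Under conditions 1–4, the following statements hold for every network and every choice of $t$, $S$ and $L$ as in Section II-B.*

*(a) Under Assumption 1, for each $\delta>0$ there is a radius $R$, depending only on $(k,D,T,H,\omega,\rho,\delta)$, such that*
$$\mathcal R(\mathcal L_R)\le\mathcal R(\mathcal G_R)+\delta. \tag{12}$$
*In the finite case, $R=O(\log^2(1/\delta))$ as $\delta\to0$ with the other parameters fixed.*

*(b) Let $\tau'=\infty$ with probability $\varepsilon\in(0,1)$ and $\tau'=0$ otherwise. There is a radius $R$, depending only on $(k,D,T,H,\varepsilon)$, such that*
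$$\mathcal R(\mathcal L_R;\tau')\le\mathcal R(\mathcal G_R;0). \tag{13}$$

*Proof:* (a) Take $\tau'=\tau$, so that $\alpha=e^{-2\rho T}$. Choose $h\in(0,T)$ with $\omega(h)\le\delta$. For $\lambda\in(0,1)$, set
$$b_d=\min\{T,(1+\lambda)^dh\},\qquad \varepsilon_d=\alpha\rho b_d/D\le1,$$
and let $R$ be the first index with $b_R=T$. The density of $\tau$ is at least $\alpha\rho$ on $[0,2T]$, which gives (10b). Condition (10a) follows if
$$\Gamma\,\Omega(\lambda b)\le\alpha^k\rho b/D\qquad\forall b\in[h,T]. \tag{14}$$
This holds for small $\lambda$, because $\Omega(\lambda T)\to0$. Lemma 2 then yields (12).

In the finite case, $H(r)\le C_0/r$ on $(0,T]$ for some $C_0\ge1$. Thus $\Omega(\eta)\le C_0\eta\log(eT/\eta)$ for $\eta\le T$, and (14) follows from
$$\lambda\log(eT/h)+\lambda\log(1/\lambda)\le\frac{\alpha^k\rho}{D\Gamma C_0}.$$
This is satisfied by $\lambda=c/\log(eT/h)$ for a small constant $c$ independent of $h$. Hence $R=O(\log^2(eT/h))$, and $h$ can be taken proportional to $\delta$.

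(b) Let $\tau=\infty$ with probability $\alpha=\varepsilon/2$ and $\tau=0$ otherwise. Set $\varepsilon_d=\varepsilon/(2D)$ and $b_d=\min\{T,d\eta\}$, where $\eta>0$ is small enough for (10a). Condition (10b) holds with equality, and $b_0=0$. With $R=\lceil T/\eta\rceil$, Lemma 2 gives
$$\mathcal R(\mathcal L_R;\tau')\le\mathcal R(\mathcal G_R;\tau)\le\mathcal R(\mathcal G_R;0).\qquad\square$$

Theorem 1(a) implies decay of correlations. In the finite case, apply it to the loss $(a-\psi(X_S(t)))^2$, where $a$ and $\psi$ take values in $[0,1]$. The result is
$$\mathbb E\big(\mathbb E[\psi\mid\mathcal G_R]-\mathbb E[\psi\mid\mathcal L_R]\big)^2\le Ce^{-c\sqrt R}.$$
The constants do not depend on $n$, on the shape of the network, or on the kernels $K_j$.

## III. Online Local Decisions

We now study the regret in two scenarios:

1) Scenario 1: The sequence begins with an easy problem.
2) Scenario 2: The initial state is unknown.

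Let $\mathrm{Opt}^{\rm easy}$ be the infimum of $\mathbb E[\mathbf{Reg}]$ over all online algorithms under Assumption 1, with no limit on computation. Define $\mathrm{Opt}^{0}$ in the same way when only $X(0)$ and the readings are available, and $\mathrm{Opt}^{\rm blind}$ when only the readings are available. Then
$$\mathrm{Opt}^{\rm easy}\le\mathrm{Opt}^{0}\le\mathrm{Opt}^{\rm blind}. \tag{15}$$

### A. Scenario 1 - Easy start

Algorithm 1 solves a small estimation problem around the current scope and ignores the rest of the network.

---

**Algorithm 1** Online Local Bayes Decisions

**Require:** radius $R$

For each arrival $(j,\theta_j)$, in order of time:

1. Collect the meter reports in $B_R(e_j)$ and the earlier readings whose scopes lie in $B_R(e_j)$.
2. Compute the conditional law of $X_{e_j}(\theta_j)$ given these data alone.
3. Play an action that minimizes the conditional expectation of $L_j$.
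4. Observe and store $y_j$.

---

**Theorem 2.** *Suppose that conditions 1–4 hold.*

*(a) Under Assumption 1, Algorithm 1 with the radius of Theorem 1(a) satisfies*
$$\mathbb E[\mathbf{Reg}]\le\mathrm{Opt}^{\rm easy}+\delta m. \tag{16}$$

*(b) Suppose instead that $X(0)$ is known and that each coordinate independently has a permanent meter with probability $\varepsilon\in(0,1)$. Algorithm 1 with the radius of Theorem 1(b) satisfies $\mathbb E[\mathbf{Reg}]\le\mathrm{Opt}^0$.*

*(c) In the finite case with actions $\mathbf x_{e_j}$, each round takes $q^{O(D(kD)^R)}$ arithmetic operations and evaluations of transition densities, likelihoods and losses. The total is $O(n)$ when the other parameters are fixed.*

*Proof:* Condition on $\theta_j=t$. The other arrival times remain independent and uniform. The information available in round $j$ is therefore the full data $\mathcal F$ of the network with measurement $j$ removed.

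Take $S=e_j$ and $L=L_j$. Every algorithm has expected loss at least $\mathcal R(\mathcal F)\ge\mathcal R(\mathcal G_R)$ in this round, while Algorithm 1 has expected loss $\mathcal R(\mathcal L_R)$. Apply Theorem 1, integrate over $t$, and sum over $j$. The second sum in (2) does not depend on the algorithm, so (a) and (b) follow.

For (c), the ball has at most $(kD)^R$ coordinates, and each is read at no more than $D$ times, including $\theta_j$. By the Markov property, a meter matters only through its values at these times and its latest value. The conditional law is obtained by summing over at most $q^{D(kD)^R}$ assignments. Finally, $m\le nD$. □

If the incidence graph of the ball is a tree, belief propagation computes the same sum in time linear in the size of the ball. Applying Theorem 1(a) to each singleton $S=\{u\}$ also gives a near-optimal estimate of the whole solution $X(t)$ under any coordinatewise loss satisfying condition 4.

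### B. Scenario 2 - Blind start

The next result bounds how much the easy start helps an algorithm with unlimited computation.

**Theorem 3.** *Consider the finite case under Assumption 1. Suppose that the losses are prediction losses, meaning that $L_j(a,x)=\int\ell_j(a,y)K_j(dy\mid x)$ with $\ell_j\in[0,1]$. Then*
$$\mathrm{Opt}^{\rm blind}-\mathrm{Opt}^{\rm easy}\le m\sqrt{\frac{\log q}{2}\left(\frac nm+\frac{k}{\rho T}\right)}. \tag{17}$$

*Proof:* Condition on all arrival times and lifetimes. This does not improve blind predictions. Let $W$ list the values $X_u(\min\{\tau_u,T\})$ and the values $X_u(\theta_j)$ with $u\in e_j$ and $\theta_j\le\tau_u$. By the Markov property, the metered paths are independent of the readings given $W$. Revealing $W$ in advance is thus at least as useful as the meters.

Since $\mathbb P[\theta_j\le\tau_u]\le1/(\rho T)$, the expected entropy of $W$ is at most
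$$\big(n+km/(\rho T)\big)\log q.$$

In round $j$, knowing $W$ reduces the optimal loss by at most the expected total variation distance between the predictive laws of $y_j$ with and without $W$. By Pinsker's inequality, this is at most $\sqrt{I_j/2}$, where $I_j$ is the mutual information between $y_j$ and $W$ given the earlier readings. The chain rule bounds $\sum_jI_j$ by the entropy of $W$. The Cauchy-Schwarz and Jensen inequalities complete the proof. □

When $m/n$ and $\rho T$ are large, (15)–(17) show that three regrets nearly coincide per round: that of Algorithm 1, the optimum with the easy start, and the optimum without it.

### C. Case study: parity measurements

We next show that the easy start can be decisive for efficient algorithms. In the *parity model*, each $X_u\in\{-1,1\}$ flips at rate one. Each scope has three elements, each coordinate lies in exactly $D$ scopes, and $T\ge1$. The reading is $\prod_{u\in e_j}X_u(\theta_j)$, negated independently with probability $1/4$. The loss is one if the product of the played coordinates differs from the true product, and zero otherwise. Guessing gives expected regret $m/2$.

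Call an algorithm *$R$-local* if its action in round $j$ uses only the data in step 1 of Algorithm 1 and independent randomness. Let $m_R$ be the number of indices $j$ for which $B_R(e_j)$ and the scopes it contains have an acyclic incidence graph.

**Theorem 4.** *The following statements hold in the parity model.*

*(a) On every network, $\mathrm{Opt}^{\rm blind}\le6(T/D)^{1/3}m$. Consequently, under Assumption 1, Algorithm 1 with the radius of Theorem 1(a) has expected regret at most $(6(T/D)^{1/3}+\delta)m$.*

*(b) Suppose that each coordinate independently has a permanent meter with probability $\varepsilon\le1/(4D)$, and that the other coordinates are not revealed even at time zero. Every $R$-local algorithm has expected regret at least $(1/2-\varepsilon)m_R$.*

*(c) Suppose that a polynomial-time algorithm using only the readings has expected regret at most $(1/2-c)m$. Then a polynomial-time test distinguishes, with advantage at least $c/2$, uniformly random signs from the noisy parities of a uniform static vector on the same network.*

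*Proof:* See Appendix B.

For random regular networks and fixed $R$, we have $m_R/m\to1$ in probability. Hence, when $D/T$ is large, the easy start takes local algorithms from nearly guessing to nearly perfect prediction. For random sparse networks, the test in (c) is conjectured not to exist [15], [16]. Under that conjecture, no polynomial-time blind algorithm does appreciably better than guessing.

Part (b) also shows that the few long-lived meters do not explain Theorem 2. An algorithm given only the meters that survive past time $\log(4D)/\rho$ is subject to the lower bound.

The arrival times cannot be made arbitrary either. Suppose that they are uniform on $[T-1,T]$, and represent the flips as uniform resamplings at rate two. Mark $u$ if it is not resampled between $\tau_u$ and $T-1$. For large $T$, this has probability at most $1/(4D)$. The proof of (b) then applies with marked coordinates in place of metered ones, by negating only the values resampled after $\tau_u$. Meanwhile, (a) holds with horizon one. A long pause in the data therefore removes the benefit of the easy start for local algorithms.

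## IV. Conclusion

We studied online nonconvex problems on bounded-degree networks whose solutions have independent, regular, stationary Markov coordinates and whose terms arrive at independent uniform times. Over any fixed horizon, a fading easy start allows a local algorithm to approach the optimal dynamic regret, in linear time for finite state spaces. No condition on basins of attraction, network expansion or noise is needed.

Two questions remain open. The first is whether knowledge of $X(0)$ alone suffices: our proof needs either fading meters or an arbitrarily small fraction of permanent ones. The second is whether polynomial running time can be retained over horizons that grow polynomially with $n$.

## Appendix

### A. Proof of Lemma 1

Write $e=e_j$, $\varphi=\varphi_j$ and $s_u=s_{j,u}$. By continuity of the loss, we may restrict actions to a countable dense set. In Steps 1–3, condition on all cutoffs and on all base times other than $\varphi$.

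*Step 1: Reduction to finitely many values.* For $u\in e$, let $P_u$ consist of $c_u$, $t_0$, and the times at which the other available measurements read $X_u$. These times are at most $t$, and $P:=\bigcup_{u\in e}P_u$ has at most $N$ elements. Put
$$Z:=(X_u(r):u\in e,\ r\in P_u).$$

Let $F$ consist of the other readings, the revealed paths outside $e$, and the entries of $Z$ with $r\le c_u$. Both $F$ and the target are functions of $Z$, the processes outside $e$, and independent noise. Given $Z$, they are therefore jointly independent of the paths in $e$.

Define
$$g(a):=\mathbb E[L(a,X_S(t_0))\mid F,Z],\qquad G(a):=g(a)-\inf_{a'}g(a')\ge0,$$
$$r_\infty:=\mathbb E\inf_a g(a),\qquad E_*:=\inf_{a(\cdot)}\mathbb E\,G(a(F)).$$

Fix $\varphi\le t_j$ and let $\xi:=(X_u(\varphi+s_u))_{u\in e}$. Let $O$ consist of $y_j$ and those $\xi_u$ for which $\varphi+s_u\le c_u$. For $\varphi>t_j$, let $O$ be empty.

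The pair $(F,O)$ records each revealed path in $e$ at its cutoff and at every earlier time used by a reading or by the target. By the Markov property, the rest of these paths is independent of the target given $(F,O)$. In addition, $O$ is independent of the target given $(F,Z)$. The risk given $\varphi$ therefore equals $r_\infty+E_s(\varphi)$, where
$$E_s(\varphi):=\inf_{a(\cdot)}\mathbb E\,G(a(F,O))\in[0,E_*].$$
Define $E_0(\varphi)$ in the same way with zero offsets. If $\varphi>t_j$, both quantities equal $E_*$, and (19) and (21) below are immediate.

*Step 2: The effect of the offsets.* Given $(F,Z)$, the entries of $\xi$ are independent. Suppose that $r=\varphi+s_u$ lies between consecutive points $r^-<r^+$ of $P_u$, at which $X_u$ takes the values $z^-$ and $z^+$. The density of $\xi_u$ with respect to $\pi_u$ is
$$x\mapsto\frac{p^u_{r-r^-}(z^-,x)\,p^u_{r^+-r}(x,z^+)}{p^u_{r^+-r^-}(z^-,z^+)}. \tag{18}$$
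If $r$ has a neighbor in $P_u$ on only one side, the density is the corresponding factor of the numerator.

Let $\Delta$ be the distance from $\varphi$ to $P$, and first suppose that $\Delta\ge2\eta$. Removing the offsets crosses no point of $P$. It changes neither the denominators in (18) nor the kernel that produces $O$ from $\xi$. By (3), it changes the logarithm of each of the at most $2k$ numerator factors by at most $\eta H(\Delta/2)$.

Thus, given $(F,Z)$, the law of $O$ with offsets dominates $e^{-2k\eta H(\Delta/2)}$ times its law without them. Since $G\ge0$,
$$E_s(\varphi)\ge e^{-2k\eta H(\Delta/2)}E_0(\varphi).$$
It follows that
$$E_0(\varphi)-E_s(\varphi)\le2k\min\{1,\eta H(\Delta/2)\}\,E_*. \tag{19}$$
For $0<\Delta<2\eta$, we have $\eta H(\Delta/2)>1$, so (19) holds in that case too.

The function $\min\{1,\eta H(\cdot/2)\}$ is nonincreasing. Its value at $\Delta$ is at most the sum of its values at the distances from $\varphi$ to the points of $P$. Each summand has integral at most $4\Omega(\eta)$ over an interval of length $T$. Hence
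$$\mathbb E_\varphi[E_0(\varphi)-E_s(\varphi)]\le\frac{8kN}{T}\,\Omega(\eta)\,E_*. \tag{20}$$

*Step 3: One reading leaves a fixed share of the excess risk.* Suppose that $\Delta\ge T/(4N)$, which has probability at least $1/2$. With zero offsets, (3) and (18) bound the joint density of $\xi$ from below by $\gamma$. The conditional law of $O$ then dominates $\gamma$ times a law that does not depend on $(F,Z)$. An observation drawn from the latter law is useless, so
$$E_0(\varphi)\ge\gamma E_*. \tag{21}$$
Consequently, $\mathbb E_\varphi E_0(\varphi)\ge\gamma E_*/2$.

Combine this with (20) and average over the conditioning. Let $\mathcal R_s$ and $\mathcal R_0$ be the risks with and without the offsets of $j$, and let $\mathcal R_\infty$ be the average of $r_\infty$. By (7),
$$\mathcal R_0-\mathcal R_s\le\frac{\Gamma\,\Omega(\eta)}{k}\,(\mathcal R_0-\mathcal R_\infty). \tag{22}$$

*Step 4: The gain from raising the cutoffs.* Enumerate $e=\{u_1,\dots,u_l\}$, where $l\le k$. Let $Q_i$ be the risk when the offsets of $j$ are zero and the cutoffs of $u_1,\dots,u_i$ are set to $t$. Then $Q_0=\mathcal R_0$. Also $Q_l\le\mathcal R_\infty$, because the paths up to time $t$ determine $Z$. Some index $i$ therefore satisfies
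$$Q_{i-1}-Q_i\ge(\mathcal R_0-\mathcal R_\infty)/k.$$

For every value of the cutoff vector, raising $c_{u_i}$ to $t$ gives a nonnegative gain. The event $c_{u_1}=\dots=c_{u_{i-1}}=t$ has probability at least $\alpha^{k-1}$. By independence of the cutoffs, the conditional expected gain on this event is $Q_{i-1}-Q_i$.

Raising the other cutoffs can only help. The modified experiment thus has risk at most
$$\mathcal R_0-\frac{\varepsilon\alpha^{k-1}}{k}(\mathcal R_0-\mathcal R_\infty),$$
which is at most $\mathcal R_s$ by (9) and (22). □

### B. Proof of Theorem 4

(a) We use the following guarantee [17, Thm. 2.2]. With $M$ experts, losses in $[0,1]$ and learning rate $\lambda$, exponential weights has expected loss at most $(\log M)/\lambda+\lambda m'/8$ above that of the best expert over any $m'$ rounds.

Divide $[0,T]$ into $J$ equal windows. In each window, predict the readings by exponential weights over the $2^n$ sign vectors. After summing over windows and optimizing $\lambda$, the total excess is at most $\sqrt{Jnm(\log2)/2}$.

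Compare with the expert given by the state at the start of each window. In any round, its parity is wrong with probability at most $3T/J$. A prediction that misses the true parity with probability $p$ misses the reading with probability $1/4+p/2$. Since $m=nD/3$, we obtain
$$\frac{\mathbb E[\mathbf{Reg}]}{m}\le\frac{3T}{J}+\sqrt{\frac{6J\log2}{D}}.$$
Taking $J=\lceil T^{2/3}D^{1/3}\rceil\le2T^{2/3}D^{1/3}$ gives the first claim. The second follows from (15) and (16).

(b) Fix an index $j$ counted by $m_R$ and a coordinate $v\in e_j$. Remove measurement $j$ from the ball, and root the component of $v$ at $v$. Working upward from the leaves, call a coordinate *determined* if it is metered, or if it has a child measurement whose two child coordinates are both determined.

Disjoint subtrees are independent, and $\varepsilon+D(2\varepsilon)^2\le2\varepsilon$. By induction, each coordinate is determined with probability at most $2\varepsilon$.

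Condition on a set of meters for which $v$ is undetermined. Build a set $U$ starting from $\{v\}$: for each member and each of its child measurements, add one undetermined child coordinate. Then $U$ contains no metered coordinate. It meets $e_j$ once and meets every other scope in the ball zero or two times.

Negating the paths of all coordinates in $U$ preserves the law of $X$ and the local data, but reverses the parity on $e_j$. The conditional probability of error is therefore $1/2$. The unconditional probability is at least $(1-2\varepsilon)/2$, and summing over $j$ proves the claim.

(c) Given signs $w_1,\dots,w_m$, sample arrival times and independent rate-one flip processes $\zeta_u$ with $\zeta_u(0)=1$. Run the algorithm on the readings
$$y_j=w_j\prod_{u\in e_j}\zeta_u(\theta_j).$$
Accept if its predicted parity equals the reading in a uniformly chosen round.

If the $w_j$ are noisy parities of a uniform vector $\mathbf z$, the readings follow the parity model with $X_u=z_u\zeta_u$. The test then accepts with probability at least $1-\frac14-\frac12(\frac12-c)=\frac12+\frac c2$. If the $w_j$ are uniform, each reading is independent of the information available before it, and the test accepts with probability $1/2$. □
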